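# Achieving Near-Optimal Welfare in Constant Time: Payoff-Based Learning in Diffuse Potential Games with a Safe Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a payoff-based learning rule whose convergence time does not depend on the number of players $n$. It applies to potential games with a bounded number of actions whose interactions are *diffuse*: the joint effect of any $r$ players on another player's payoff is at most $(L/n)^r$. The players may all be different, and welfare need not be concave. Suppose that each player has a safe action, observes her own payoffs exactly, and knows $n$ and the date. Then after $T(\delta)$ periods, expected welfare per player is within $\delta$ of its global maximum. No messages are exchanged. If payoffs are noisy and interactions are pairwise, $O(\log^3 n)$ periods suffice and $\Omega(\log n)$ are necessary. Without either the potential or the safe action, even a planner who sees every payoff can need $\Omega(n/\log n)$ periods.

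## I. Introduction

A central aim of game-theoretic control is to optimize a large system whose components know almost nothing about it. Marden, Young and Pao [1] showed that this is possible in principle. Under their rule each agent sees only her own actions and payoffs, yet in every interdependent game the stochastically stable outcomes maximize the sum of the payoffs. The rule builds on earlier work on selecting efficient equilibria [2].

The motivating systems have many components, and here the theory meets a limitation. In [1], the transition that selects a profile $a$ has probability of order $\epsilon^{n-W(a)}$, where $W$ is welfare and $\epsilon$ is small. This is typically exponentially small in $n$. The same quantity governs variants that allow one-bit messages [3], [4].

Faster results concern other objectives or more special games. Log-linear learning [5] maximizes the potential rather than welfare, and its general time bound is exponential in $n$ [6]. A nearly constant number of revisions per player suffices when the players are interchangeable [7] or form a fixed number of interchangeable groups [8], but these rules need more information than realized payoffs. In two-action games with small individual influence, payoff-based rules reach a coarse approximate equilibrium in $O(\log n)$ periods [9]. On sparse networks, geometry can rule out efficient local coordination altogether [10].

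Routing illustrates the two difficulties. First, a user experiences her own delay but not the delay she imposes on others, so she does not know her marginal contribution to welfare. Second, if some links have economies of scale, marginal contributions lead only to a local optimum. Leaving it requires a constant fraction of the population to move together, and independent experiments make this exponentially unlikely.

The contribution of this paper is to overcome both difficulties in diffuse potential games with a safe action. With exact payoffs, our rule comes within $\delta$ per player of the global welfare optimum in a number of periods independent of $n$ (Theorem 1). It needs no symmetry, aggregate statistic, concavity, genericity or connectivity. To our knowledge this is the first such guarantee. For pairwise interactions the rule can be adapted to noisy payoffs at a polylogarithmic cost (Theorem 2). Constant time becomes impossible if we drop the potential, the safe action or exact observation, or if we replace diffuseness by a Lipschitz condition (Theorem 3).

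The rule rests on two ideas. The first is reciprocity. In a potential game with a safe action, the effect of $i$'s participation on $j$ equals the effect of $j$'s participation on $i$. A player can therefore measure her externality in her own payoffs. The second is that independent randomization leaves fluctuations of order $n^{-1/2}$ in payoffs. Magnified, these fluctuations act as a correlating device. Each player biases her own coins by about $n^{-1/2}$, and together these biases steer the device towards a near-optimal profile.

Several ingredients have precedents. Reciprocity is the balanced-contributions property of potentials [11], [12], and physical reciprocity is used to measure gradients in [13]. Dense optimization problems have centralized approximation schemes based on sampling, which read the coefficients of the objective directly [14], [15]. Langevin dynamics on an auxiliary field is used to sample nearly low-rank Ising models in [16].

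Our time bound is exponential in a power of $1/\delta$, so the result concerns scaling in $n$ and is not a practical tuning. It also does not cover the wind farms of [1], where influence is local and not reciprocal.

## II. Background

The players are $N=\{1,\dots,n\}$. Each has the action set $\{0,1,\dots,k\}$ and a payoff function $U_i$. Smaller action sets can be padded with copies. We call action $0$ *idle*. Welfare is $W(a)=\sum_iU_i(a)$.

### A. Repeated Games

The game is played in periods $t=0,1,\dots$. A rule is *completely uncoupled*, or *payoff-based*, if the action of player $i$ at time $t$ depends only on her private randomization and on

$$\{a_i(s),\,U_i(a(s))\}_{s<t}.$$

In our rules all players run the same program, which knows $n$, $k$, the accuracy $\delta$ and the constant $L$ defined below. The players have no names and no shared randomness. Payoffs are observed exactly unless we say otherwise.

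### B. Diffuse Potential Games

By inclusion–exclusion, every payoff function has a unique expansion

$$U_i(a)=\sum_{T\subseteq N\setminus\{i\}}c_{i,T}(a_i,a_T),$$

in which $c_{i,T}$ vanishes whenever some member of $T$ is idle. The term $c_{i,T}$ is the joint effect of $T$ on $i$.

**Definition 1.** *Let $L\ge1$. A game is $L$-diffuse if $|c_{i,T}|\le(L/n)^{|T|}$ for all $i$ and $T$. It is pairwise if $c_{i,T}=0$ for $|T|\ge2$. The idle action is safe if $U_i(0,a_{-i})$ does not depend on $a_{-i}$, for every $i$.*

Examples are given in Section VII. A game with $n\ge2$ and a safe action is never interdependent in the sense of [1], because idle players cannot be influenced.

A *potential game* [17] has a function $\Phi$ with $U_i(a)-U_i(0,a_{-i})=\Phi(a)-\Phi(0,a_{-i})$ for all $i$ and $a$. Normalize $\Phi(0)=0$ and expand $\Phi=\sum_{S\ne\emptyset}\phi_S(a_S)$, where $\phi_S$ vanishes whenever a member of $S$ is idle. By uniqueness,

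$$\phi_{T\cup\{i\}}(b,a_T)=c_{i,T}(b,a_T)-c_{i,T}(0,a_T).\tag{1}$$

Thus $|\phi_S|\le2(L/n)^{|S|-1}$ in an $L$-diffuse game. If the idle action is safe, every member of $S$ receives $\phi_S$, so

$$W(a)=W(0)+\sum_S|S|\,\phi_S(a_S).\tag{2}$$

## III. A Payoff Based Algorithm for Large Games

We index vectors in $\mathbb R^{nk}$ by pairs $\alpha=(i,b)$ with $1\le b\le k$. Player $i$ stores only her own $k$ coordinates of any vector. A mixed profile is a vector $x\in\Delta^n$, where $\Delta=\{x_i\ge0:\sum_bx_{ib}\le1\}$. Extend each $\phi_S$ multilinearly to $\mathbb R^{nk}$.

Put $w_r=r+1$ to maximize welfare, or $w_r=1$ to maximize the potential. For a cutoff $d\geq1$, define

$$\Psi(y)=\sum_{|S|\le d+1}w_{|S|-1}\,\phi_S(y),\qquad M=\nabla\Psi,\qquad H=\nabla^2\Psi .$$

In the welfare case, $M_{ib}(x)$ is the marginal contribution of action $b$ of player $i$, up to the cutoff. Let

$$F^r_{ib}[v^1,\dots,v^r]=\frac1{r!}\sum\phi_{\{i,j_1,\dots,j_r\}}(b,b_1,\dots,b_r)\prod_{g=1}^rv^g_{j_gb_g},$$

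where the sum is over ordered tuples of distinct players $j_g\ne i$ and actions $b_g\ge1$. Then

$$M(y)=\sum_{r=0}^dw_rF^r[y,\dots,y],\qquad H(y)v=\sum_{r=1}^dr\,w_rF^r[y,\dots,y,v].\tag{3}$$

The players estimate $F^r$ by the following experiment.

**Probe of order $r$.** The inputs are $v^1,\dots,v^r\in[-1,1]^{nk}$. The probe lasts $2^r$ periods, indexed by $\omega\in\{\pm1\}^r$. Each player $j$ independently draws a uniform role $g_j\in\{0,\dots,r\}$ and a uniform action $b_j\in\{0,\dots,k\}$. If $g_j,b_j\ge1$, she also draws a sign $s_j$ with mean $v^{g_j}_{jb_j}$. Independently, she participates with probability $p$.

- A player who does not participate, or who has $b_j=0$, is idle throughout.
- A participant with role $0$ is a *listener*. She plays $b_j$ throughout.
- Any other participant plays $b_j$ when $\omega_{g_j}=s_j$, and is idle otherwise.

A listener $i$ computes $Z_i=\sum_\omega\omega_1\cdots\omega_r\,U_i(a^\omega)$. With $\lambda=p/((r+1)(k+1))$, she records in coordinate $(i,b)$ the number

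$$\frac{\mathbf 1\{b_i=b\}-\mathbf 1\{b_i=0\}}{r!\,\lambda^{r+1}}\;Z_i .$$

All other players record zero. We write $\hat F^r$ for the average record over $I$ independent runs.

The state of player $i$ consists of $k$ angles $\theta_{ib}$, initially independent and uniform on the circle. Fix $\tau,\sigma\in(0,1/3)$ and $\beta,h>0$, and put

$$\Lambda=\max\{2,\sigma\sqrt n\},\qquad y=\Lambda\sin\theta,\qquad B=2(1+L)e^L.$$

The vector $y$ is a virtual profile and usually lies far outside $\Delta^n$. For $z,m\in\mathbb R^{nk}$ and $x\in\Delta^n$, define

$$\operatorname{soft}(z)_{ib}=\frac{e^{z_{ib}/\tau}}{1+\sum_ce^{z_{ic}/\tau}},\qquad Q(x,m)_{ib}=\frac{x_{ib}}\tau\Big(m_{ib}-\sum_cx_{ic}m_{ic}\Big).$$

Each player can evaluate her own coordinates of both maps. Play is divided into $K$ stages of the following form.

**Player Dynamics:**

1. Probe each order $r\le d$ with all inputs equal to $\sin\theta$. Put $\hat z=\sum_rw_r\Lambda^r\hat F^r$ and $\hat x=\operatorname{soft}(\hat z)$.
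2. Probe each order $r\le d$ with all inputs equal to $\hat x$. Let $\hat m$ be $\sum_rw_r\hat F^r$ with its entries truncated to $[-B,B]$. Put $\hat q=Q(\hat x,\hat m)$.
3. Probe each order $1\le r\le d$ with inputs $\sin\theta,\dots,\sin\theta,\ \tau\hat q/(2B)$. Put $\hat e=(2B/\tau)\sum_rr\,w_r\Lambda^{r-1}\hat F^r$.

**State Dynamics:** With independent standard normal variables $\xi_\alpha$, set

$$\theta_\alpha\leftarrow\theta_\alpha+h\,\beta\,\frac\Lambda n\,\hat e_\alpha\cos\theta_\alpha+\sqrt{2h}\,\xi_\alpha\pmod{2\pi}.\tag{4}$$

After the last stage the players perform Step 1 once more. Each then draws an action from $\hat x_i$ and keeps it forever. The rule is completely uncoupled.

**Theorem 1.** *Fix $k$, $L$ and $\delta\in(0,1/2)$. There are parameters $d,\tau,\sigma,\beta,h,p,I,K$ and a time $T\le\exp(C\delta^{-6})$, none depending on $n$, with the following property. In every $L$-diffuse $n$-player potential game with exactly observed payoffs, and for all $t\ge T$:*

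*(i) If the idle action is safe and $w_r=r+1$, then $\mathbb E\,W(a(t))\ge\max_aW(a)-\delta n$.*

*(ii) If $w_r=1$, then $\mathbb E\,\Phi(a(t))\ge\max_a\Phi(a)-\delta n$, whether or not the idle action is safe.*

*The constant $C$ depends only on $k$ and $L$.*

## IV. Proof of Theorem 1

We show that (4) approximates a Langevin diffusion whose stationary law favors good profiles. The diffusion has $nk$ coordinates, but it needs to tilt the uniform law only by a factor that is bounded independently of $n$. This is why it converges in bounded time.

Throughout, $C$ denotes constants depending only on $k$ and $L$, and $C_\tau$ denotes constants of the form $C\tau^{-c}$ with $c$ absolute. We write $\|X\|_p$ for the $L^p$ norm of a random variable and $|\cdot|$ for the Euclidean norm.

### A. Background on Langevin Dynamics

Let $\gamma$ be the uniform law on a torus $(\mathbb R/2\pi\mathbb Z)^{nk}$. For a smooth $f$, let $\pi$ be the law with density proportional to $e^f$. For every law $\nu$,

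$$\log\mathbb E_\gamma e^f\ge\mathbb E_\nu f-\mathrm{KL}(\nu\|\gamma),\tag{5}$$

with equality at $\nu=\pi$. This inequality holds for any reference law $\gamma$ [18].

The next lemma combines the perturbation argument of Holley and Stroock [19] with a Girsanov comparison [20]. As in [21], we make the comparison in the direction that measures errors under the exact diffusion.

**Lemma 1.** *Suppose $\max f-\min f\le\Omega$. Let $\theta^0\sim\gamma$ and*

$$\theta^{j+1}=\theta^j+hG(\theta^j,\zeta^j)+\sqrt{2h}\,\xi^j,$$

*where $G$ is bounded and measurable, the $\zeta^j$ are i.i.d., the $\xi^j$ are standard normal, and all these variables are independent. Suppose that for $\theta\sim\gamma$,*

$$\mathbb E\|\nabla^2f(\theta)\|_{\rm HS}^2\le\kappa,\qquad\mathbb E|G(\theta,\zeta)-\nabla f(\theta)|^2\le\kappa'.$$

*Then, with $t=Kh$, the total variation distance between the law of $\theta^K$ and $\pi$ is at most*

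$$e^\Omega\Big[\exp(-te^{-\Omega})+\sqrt{t(h\kappa+\kappa')}\Big].$$

*Proof:* The diffusion $dX=\nabla f(X)\,ds+\sqrt2\,d\mathsf B$ is reversible for $\pi$, with Dirichlet form $\mathbb E_\pi|\nabla g|^2$. The Poincaré constant of $\gamma$ is $1$, and the largest and smallest values of $d\pi/d\gamma$ have ratio at most $e^\Omega$. Hence $\operatorname{Var}_\pi g\le e^\Omega\mathbb E_\pi|\nabla g|^2$. Start $X$ from $\gamma$. Since $d\gamma/d\pi\le e^\Omega$, the law of $X_t$ is within $e^\Omega\exp(-te^{-\Omega})$ of $\pi$.

Interpolate the discrete chain by holding its drift constant on each interval of length $h$. Condition on the $\zeta^j$, take $X$ independent of them, and apply Girsanov's theorem. The relative entropy of the path law of $X$ with respect to that of the interpolated chain is at most

$$\frac14\sum_{j<K}\int_{jh}^{(j+1)h}\mathbb E\,|\nabla f(X_s)-G(X_{jh},\zeta^j)|^2\,ds.$$

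Replacing $X$ by the stationary diffusion costs a factor of at most $e^\Omega$. Under stationarity, the spectral theorem gives $\mathbb E(g(X_s)-g(X_0))^2\le2s\,\mathbb E_\pi|\nabla g|^2$. Apply this to each component of $\nabla f$, and use $d\pi/d\gamma\le e^\Omega$. The relative entropy is then at most $te^{2\Omega}(h\kappa+\kappa')$. Pinsker's inequality finishes the proof. ■

### B. Proof of Theorem 1

Define the exact counterparts of the measured quantities:

$$z=M(y),\qquad x=\operatorname{soft}(z),\qquad q=Q(x,M(x)),\qquad V(\theta)=\Psi(x)/n.$$

The Jacobian of $z$ with respect to $y$ is $H(y)$, which is symmetric. The chain rule therefore gives

$$\frac{\partial V}{\partial\theta_\alpha}=\frac\Lambda n\,(H(y)q)_\alpha\cos\theta_\alpha.\tag{6}$$

This is the quantity estimated in (4). From now on $f=\beta V$.

Each $M_\alpha$ is affine in every coordinate. For a set $R$ of $\ell\ge0$ coordinates and any $x'\in\Delta^n$, diffuseness gives

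$$|\partial_RM_\alpha(x')|\le2\Big(\frac Ln\Big)^\ell\sum_{j\ge0}(\ell+j+1)\frac{L^j}{j!}\le B(\ell+1)\Big(\frac Ln\Big)^\ell.\tag{7}$$

In particular $|M_\alpha|\le B$ on $\Delta^n$, so $|V|\le B$ and we may take $\Omega=2\beta B$. Also $|q_\alpha|,|\hat q_\alpha|\le2B/\tau$, so the inputs in Step 3 are admissible.

The first task is to show that a bounded $\beta$ suffices.

**Lemma 2.**

$$\mathbb E_\pi V\ge\frac1n\max_{\Delta^n}\Psi-\tau\log(k+1)-\frac{C\sigma}\tau-\frac{4k\log(2\pi/\sigma)}{\beta\sigma^2}.$$

*Proof:* Let $x^*$ maximize $\Psi$ plus $\tau$ times the sum of the entropies of the players' mixed actions. Then $\Psi(x^*)\ge\max\Psi-\tau n\log(k+1)$. Since $\Psi$ is affine in each $x_i$, we also have $x^*=\operatorname{soft}(M(x^*))$.

We construct a product law $\nu$ for $\theta$ such that

$$\mathbb E_\nu y=x^*,\qquad\operatorname{Var}_\nu y_\alpha\le\sigma^2n,\qquad\mathrm{KL}(\nu\|\gamma)\le4k\sigma^{-2}\log(2\pi/\sigma).$$

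If $\sigma\sqrt n\ge2$, give $\theta_\alpha$ the density $1+2(x^*_\alpha/\Lambda)\sin\theta_\alpha$. The mean and variance are as required. Bounding relative entropy by $\chi^2$ gives a total of at most $\sum_\alpha2(x^*_\alpha/\Lambda)^2\le2/\sigma^2$.

If $\sigma\sqrt n<2$, then $\Lambda=2$. Let $\theta_\alpha$ be uniform on an arc of length $\sigma$, placed so that the mean of $y_\alpha$ is $x^*_\alpha$. The variance is at most $\sigma^2$. The relative entropy is $nk\log(2\pi/\sigma)$, and $n<4/\sigma^2$.

Expand $M_\alpha(y)$ about $x^*$. The monomials in $y-x^*$ are orthogonal under $\nu$, so (7) gives

$$\mathbb E_\nu\big(M_\alpha(y)-M_\alpha(x^*)\big)^2\le\sum_{\ell\ge1}\frac{(nk)^\ell}{\ell!}B^2(\ell+1)^2\Big(\frac Ln\Big)^{2\ell}(\sigma^2n)^\ell\le C\sigma^2 .$$

Consequently

$$\mathbb E_\nu\sum_\alpha|z_\alpha-M_\alpha(x^*)|\le C\sigma n.\tag{8}$$

The map $\operatorname{soft}$ is $1/\tau$-Lipschitz in each player's block, and the partial derivatives of $\Psi$ on $\Delta^n$ are bounded by $B$. Hence $\mathbb E_\nu V\ge\Psi(x^*)/n-C\sigma/\tau$. Finally, applying (5) first to $\pi$ and then to $\nu$ gives

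$$\beta\,\mathbb E_\pi V\ge\log\mathbb E_\gamma e^{\beta V}\ge\beta\,\mathbb E_\nu V-\mathrm{KL}(\nu\|\gamma).\qquad■$$

In the next three lemmas $\theta\sim\gamma$. We repeatedly use $\Lambda\le2\sqrt n$.

**Lemma 3.** $\mathbb E\|\nabla^2_\theta V\|^2_{\rm HS}\le C_\tau$.

*Proof:* Write $\partial_\alpha=\partial/\partial y_\alpha$. We first show that

$$\|\partial_\alpha z_\mu\|_4\le C/n,\qquad\|\partial_\alpha\partial_{\alpha'}z_\mu\|_4\le C/n^2.\tag{9}$$

Given their absolute values, the $y_\alpha$ have independent uniform signs. Bonami's inequality [22] states that a multilinear polynomial of degree $\ell$ in such signs has $L^4$ norm at most $3^{\ell/2}$ times its $L^2$ norm. Let $|R|\in\{1,2\}$. By (7) at $x'=0$, the homogeneous part of degree $\ell$ of $\partial_RM_\mu(y)$ has $L^4$ norm at most

$$3^{\ell/2}B(\ell+3)\Big(\frac Ln\Big)^{\ell+|R|}\Big(\frac{(4kn^2)^\ell}{\ell!}\Big)^{1/2}.$$

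Summing over $\ell$ proves (9).

Now consider $z\mapsto\Psi(\operatorname{soft}(z))/n$. By (7), its first derivatives are at most $C_\tau/n$. Its second derivatives are at most $C_\tau/n$ within one player's block and at most $C_\tau/n^2$ across blocks. The chain rule, (9), and the inequalities of Minkowski and Hölder then give

$$\|\partial_\alpha V\|_2\le C_\tau/n,\qquad\|\partial_\alpha\partial_{\alpha'}V\|_2\le C_\tau/n^2.$$

The $(\alpha,\alpha')$ entry of $\nabla^2_\theta V$ is

$$\Lambda^2\cos\theta_\alpha\cos\theta_{\alpha'}\,\partial_\alpha\partial_{\alpha'}V-\mathbf 1\{\alpha=\alpha'\}\,\Lambda\sin\theta_\alpha\,\partial_\alpha V.$$

The first term contributes $(nk)^2$ entries of mean square at most $C_\tau/n^2$. The second contributes $nk$ entries of mean square at most $C_\tau/n$. ■

The next lemma shows that magnifying a probe by powers of $\Lambda$ does not make its error grow with $n$.

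**Lemma 4.** *Consider a probe of order $r$ whose first $u$ inputs equal $\sin\theta$, where $0\le u\le r$. The other inputs may depend on $\theta$ and on earlier play. Then*

$$\Lambda^u\big\|\hat F^r_\alpha-F^r_\alpha[v^1,\dots,v^r]\big\|_2\le C\big(2(r+1)(k+1)\big)^{r+1}\big(p+p^{-r-1}I^{-1/2}\big).$$

*Proof:* Let $Z_{ib}$ be the value of $Z_i$ when $i$ listens with action $b\in\{0,\dots,k\}$. Given the inputs, it is independent of her own draws. Let $T_g$ denote the members of $T$ with role $g$. The sum over $\omega$ factorizes, giving

$$Z_{ib}=\sum_Tc_{i,T}(b,b_T)\prod_{g=1}^rD(T_g).$$

Here $T$ ranges over sets of participants $j\ne i$ with $b_j\ge1$, and

$$D(T_g)=\sum_{\omega_g=\pm1}\omega_g\prod_{j\in T_g}\frac{1+\omega_gs_j}2=2^{1-|T_g|}\sum_{R\subseteq T_g,\ |R|\text{ odd}}\ \prod_{j\in R}s_j .$$

Thus $|D|\le1$, $D(\emptyset)=0$ and $D(\{j\})=s_j$. Let $Z^{(t)}_{ib}$ collect the terms with $|T|=t$. It vanishes for $t<r$. By (1),

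$$\mathbb E\big[Z^{(r)}_{ib}-Z^{(r)}_{i0}\mid\text{inputs}\big]=r!\,\lambda^rF^r_{ib}[v^1,\dots,v^r].$$

We claim that, conditionally on any roles, actions and participation decisions,

$$\sum_t\|Z^{(t)}_{ib}\|_2\le Cn^{-u/2}.\tag{10}$$

Under this conditioning the signs of the players with roles $1,\dots,u$ are independent and uniform, because $\theta\sim\gamma$. Split $T=P\cup P'$, where $P'$ consists of the members with these roles. Fix $P$ and the size of $P'$. The factor $\prod_{g>u}D(P_g)$ may depend on $\theta$, but it is bounded by $1$.

What remains is a multilinear polynomial in the uniform signs, and all its monomials have degree $\ell\ge u$. With $m=|P|$ and $j=|P'|-\ell$, a monomial of degree $\ell$ has coefficient at most $(L/n)^{m+\ell+j}n^j/j!$ in absolute value. There are at most $n^\ell/\ell!$ such monomials, and they are orthonormal. There are at most $n^m/m!$ sets $P$ of size $m$. The triangle inequality bounds the left side of (10) by

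$$\sum_{m,j\ge0}\ \sum_{\ell\ge u}\frac{L^{m+\ell+j}\,n^{-\ell/2}}{m!\,j!\,\sqrt{\ell!}}\le Cn^{-u/2}.$$

Given the inputs, the mean of $Z^{(t)}_{ib}$ is $p^t$ times its mean under full participation. By (10), the conditional bias of a record, which comes from the terms $t>r$, has $L^2$ norm at most $Cp^{r+1}\lambda^{-r}n^{-u/2}$. A single record has $L^2$ norm at most $C\lambda^{-r-1}n^{-u/2}$. The $I$ runs are independent given the inputs. Multiplying by $\Lambda^u\le2^un^{u/2}$ proves the lemma. ■

Given $\epsilon\in(0,1)$, choose

$$p=\frac{\epsilon}{C_\tau(d+1)^3\big(2(d+1)(k+1)\big)^{d+1}},\qquad I=\lceil p^{-2d-4}\rceil.\tag{11}$$

By (3) and Lemma 4, for every $\alpha$,

$$\|\hat z_\alpha-z_\alpha\|_2\le\epsilon,\qquad\|\hat m_\alpha-M_\alpha(\hat x)\|_2\le\epsilon,\qquad\|\hat e_\alpha-(H(y)\hat q)_\alpha\|_2\le\epsilon.\tag{12}$$

**Lemma 5.** *Under (12), $\|\hat x_\alpha-x_\alpha\|_2\le C_\tau\epsilon$. Moreover, the drift $G_\alpha=\beta(\Lambda/n)\hat e_\alpha\cos\theta_\alpha$ in (4) satisfies $\mathbb E|G-\nabla f|^2\le C_\tau\beta^2\epsilon$.*

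*Proof:* The first claim holds because $\operatorname{soft}$ is Lipschitz. By (7), it follows that $\|\hat m_\alpha-M_\alpha(x)\|_2\le C_\tau\epsilon$, and so $\|\hat q_\alpha-q_\alpha\|_2\le C_\tau\epsilon$. Both $q$ and $\hat q$ have entries bounded by $2B/\tau$, so $\|\hat q_\alpha-q_\alpha\|_4\le C_\tau\sqrt\epsilon$. By (9) and Hölder's inequality,

$$\|(H(y)(\hat q-q))_\alpha\|_2\le nk\cdot\frac Cn\cdot C_\tau\sqrt\epsilon .$$

Combine this with (6), (12) and $nk(\Lambda/n)^2\le4k$. ■

We now complete the proof. By (2), the objective is $\Psi$ without the cutoff, up to an additive constant. On $\Delta^n$ the cutoff changes it by at most $2n\sum_{r>d}L^r/r!$. This is at most $\delta n/10$ for some $d\le C\log(1/\delta)$.

Choose $\tau$ of order $\delta$, then $\sigma$ of order $\delta^2$, and then $\beta$ of order $\delta^{-5}\log(1/\delta)$, so that each of the three losses in Lemma 2 is at most $\delta/10$.

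Apply Lemma 1, with $\zeta$ the randomness used in one stage, $\kappa=C_\tau\beta^2$ and $\kappa'=C_\tau\beta^2\epsilon$. Choose first $t$ and then $h$ and $\epsilon$. We can make the total variation distance at most $\delta/(10B)$ with $t$, $1/h$ and $1/\epsilon$ all at most $e^{C\beta}$. This distance costs at most $\delta/5$ per player.

By Lemma 5, when $\theta\sim\pi$, replacing $x$ by the final $\hat x$ costs at most $e^\Omega C_\tau\epsilon$ per player. We may assume that this is at most $\delta/10$. The final actions are drawn independently, so the expected objective given $\hat x$ is its multilinear extension at $\hat x$. Counting the cutoff twice, the total loss is less than $\delta$ per player.

The procedure takes at most $3(K+1)(d+1)2^dI$ periods. By (11), this is at most $\exp(C\beta d)\le\exp(C\delta^{-6})$. This completes the proof. □

## V. Relaxing Exact Observation

The rule magnifies small payoff differences, so it is natural to ask whether it can withstand noise. Call $X$ *$s^2$-subgaussian* if $\mathbb Ee^{tX}\le e^{t^2s^2/2}$ for all real $t$. We say that payoffs are *noisy* if each observation is the true payoff plus a $1$-subgaussian error. Given $a(t)$, the errors are independent across players and of the past, and their laws depend only on $a(t)$.

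**Theorem 2.** *Fix $k$, $L$ and $\delta$. For each $n\ge2$ and each of the two objectives, there is a completely uncoupled rule that achieves the corresponding conclusion of Theorem 1 in every pairwise $L$-diffuse potential game with noisy payoffs. Its time is $T\le C'\log^3n$, where $C'$ depends only on $k$, $L$ and $\delta$.*

The idea is to magnify the fluctuations gradually. In each round the players pass them through the game again, which separates them from the individual errors.

*Proof:* Take $d=1$. Then $M(y)=M(0)+w_1Jy$ for a symmetric matrix $J$. With $\bar L=2kL$, its operator norm is at most $\bar L$ and its rows have norm at most $\bar L/\sqrt n$.

*The filter.* Put

$$m=\lceil\log_2\Lambda\rceil,\quad D=\lceil\sigma^{-2}\log(m/\sigma)\rceil,\quad P=\mathrm{Id}-(\mathrm{Id}-J^2/\bar L^2)^D,\quad\Pi=P^m .$$

An eigenvalue $\bar Lt$ of $J$ corresponds to the eigenvalue $1-(1-t^2)^D$ of $P$, which lies between $0$ and $\min\{1,\sqrt D|t|\}$. So $P=JA$, where $A$ is a polynomial in $J$ of norm at most $\sqrt D/\bar L$. Three facts follow.

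- The rows of $P$ have norm at most $\sqrt{D/n}$.
- The entries of $J\Pi=J(AP^{m-1})J$ are at most $\bar L\sqrt D/n$ in absolute value.
- $\|J(\Pi-\mathrm{Id})\|\le\bar L\sigma$. This is immediate on eigenvalues with $|t|\le\sigma$. On the others, use $m(1-t^2)^D\le\sigma$.

Replace $z$ by $M(0)+w_1J\Pi y$, and replace $H$ by its Jacobian $w_1J\Pi$, which is symmetric. Then (6) still holds. So does (8), because

$$z-M(x^*)=w_1J(\Pi-\mathrm{Id})x^*+w_1J\Pi(y-x^*).$$

The first term has norm at most $C\sigma\sqrt n$, and each entry of the second has mean zero and variance at most $C\sigma^2$ under $\nu$. The bounds (9) hold with an extra factor $\sqrt D$.

The proofs of Lemmas 2, 3 and 5 use the form of $z$ only through (6), (8) and (9). The argument of Section IV therefore applies with $\sigma,\tau,\beta$ independent of $n$ and with $K,1/\epsilon\le C'D^{O(1)}$. It remains to achieve (12), up to a factor $C_\tau$, with bounded $\hat e$.

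For $u=0$, noise adds only a constant to the second moment of $Z_i$ in Lemma 4. Thus $M(0)$ and $M(\hat x)$ can be measured as before in $C'\epsilon^{-O(1)}$ periods. We must still measure $J\Pi y$ and $J\Pi\hat q$.

*One multiplication.* A probe of order $1$ with $p=1$ estimates $Jv$ without bias, because the game is pairwise. Let $\eta$ be its error. Changing the draws of one player changes her own records by at most $C$ and every other record by at most $C/n$. The bounded differences inequality [18] and the independence of the observation errors show that $\langle o,\eta\rangle$ is $C|o|^2$-subgaussian for every fixed vector $o$, conditionally on the past. For an input truncated to $[-R,R]$, we rescale and average $I$ runs. The parameter then becomes $C|o|^2R^2/I$.

*One pass.* Starting from $v\in[-1,1]^{nk}$, perform $m$ rounds of $v\leftarrow\rho Pv$, and then multiply by $J$. In each round, compute $Pv$ by applying $\mathrm{Id}-J^2/\bar L^2$ successively $D$ times and subtracting the result from $v$. Every product by $J$ is measured as above. Its input, and the final output, are truncated to $[-R,R]$.

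To obtain $J\Pi y$, take $v=\sin\theta$ and $\rho=\Lambda^{1/m}\in[\sqrt2,2]$. To obtain $J\Pi\hat q$ up to scale, take $v=\tau\hat q/(2B)$ and $\rho=1$. In both cases $\sum_{j\le m}\rho^{2j}\le Cn$.

Let $\eta_j$ be the errors of the $2mD+1$ multiplications. Consider the linear recursion that has these same errors but no truncation. If its entries stay in $[-R,R]$, it agrees with the actual computation. Each vector that it forms in round $s$, counting the last multiplication as round $m+1$, equals

$$A_0v+\sum_jA_j\eta_j,$$

where the matrices are polynomials in $J$.

For an error made in round $s$ or $s-1$, we have $\|A_j\|\le C$. For an error made in an earlier round $s'$, the matrix $A_j$ contains a factor $P$, so its rows have norm at most $C\rho^{s-s'}\sqrt{D/n}$. In any fixed row, the squared norms therefore sum over $j$ to at most $CD^2$. Every entry of $\sum_jA_j\eta_j$ is thus $CD^2R^2/I$-subgaussian. Take $I=\lceil CD^2R^2/\epsilon^2\rceil$, so that this parameter is at most $\epsilon^2$.

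After subtracting the identity if necessary, $A_0$ has rows of norm at most $C\rho^s\sqrt{D/n}$. When $v=\sin\theta$, the entries of $A_0v$ are therefore $CD$-subgaussian under $\gamma$. When $\rho=1$, they are at most $C\sqrt D$ in absolute value.

Take $R=C\sqrt{D\log(nD/\epsilon)}$ with $C$ large. By a union bound, truncation occurs with probability at most $(\epsilon/R)^4$. The output is bounded by $R$, and its target has $L^4$ norm at most $CR$. Each entry of the output therefore has $L^2$ error at most $C\epsilon$.

A pass takes $2I(2mD+1)$ periods. The total time is at most $C'D^{O(1)}\log^2n$, and $D\le C'\log\log(n+2)$. This is at most $C'\log^3n$. ■

## VI. Limits to Further Relaxation

The following bounds hold even for a *planner*, who chooses $a(t)$ at random as a function of all past actions and all players' observed payoffs. They apply in particular to every completely uncoupled rule.

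**Theorem 3.** *Let $k=1$ and let $n\ge8$ be even. In each of the following cases, for every planner and every $t$ in the stated range, some game of the stated kind has $\mathbb EW(a(t))\le\max W-n/64$.*

*(i) Pairwise $1$-diffuse games with a safe action that become potential games after each payoff function is multiplied by a positive constant; $t\le n/(64\log(n+1))$.*

*(ii) Pairwise $1$-diffuse potential games without a safe action; the same range of $t$.*

*(iii) Pairwise $1$-diffuse potential games with a safe action and standard normal observation errors; $3^t\le n/16$.*

*(iv) Potential games with a safe action in which $|U_i|\le1$ and no player can change another's payoff by more than $1/n$; $t+1\le e^{n/128}/32$.*

*Proof:* Each game depends on independent uniform signs $\vartheta_j$. It suffices to bound the loss averaged over these signs.

*(i) and (ii).* Split the players into halves $N_1$ and $N_2$. Let $A_1$ and $A_2$ count the active players in each half, and let $\Theta=\sum_{j\in N_1}\vartheta_ja_j$. For $j\in N_1$ and $i\in N_2$, put

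$$U_j=a_j\Big(\frac12-\frac{A_2}{2n}\Big),\qquad U_i=a_i\Big(1-\frac{A_1}{2n}\Big)+\chi_i\frac\Theta{4n},$$

where $\chi_i=a_i$ in (i) and $\chi_i=1$ in (ii). In (i), multiplying each $U_j$ by $1-\vartheta_j/2$ gives a potential game. In (ii), a potential is $A_1/2+A_2-A_1A_2/(2n)$.

In both cases $W$ increases with $A_2$, so $W\le n/2+\Theta/8$, with equality when $A_2=n/2$. The expected maximum of $\Theta$ is $n/4$.

We now count as in coin weighing [23]. The payoffs of a period depend on the signs only through $\Theta$, which takes at most $n+1$ values. Given the planner's randomization, $a(t)$ thus lies in a fixed set of at most $(n+1)^t$ profiles. The maximal inequality for subgaussian variables [18] gives

$$\mathbb E\,\Theta(a(t))\le\sqrt{nt\log(n+1)}\le n/8 .$$

The expected loss is at least $n/64$.

*(iii).* Let $\mu(a)=\frac1n\sum_j\vartheta_ja_j$ and $U_i=a_i\vartheta_i\mu$. Then $W=n\mu^2$ and $\max W\ge n/4$.

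Compare the true process with a null process in which the observations are pure noise. Let $K_t$ be the relative entropy of the true law of the signs and the history up to the choice of $a(t)$, with respect to the null law. Since $\sum_iU_i^2\le W$, the chain rule gives $K_{t+1}\le K_t+\frac12\mathbb EW(a(t))$.

Under the null law, $\sqrt n\,\mu(a(t))$ is $1$-subgaussian, so $\mathbb Ee^{W/4}\le\sqrt2$. With $c=\log\sqrt2$, inequality (5) gives $\mathbb EW(a(t))\le4(K_t+c)$ under the true law. Hence $K_t+c\le3^tc$, and $\mathbb EW(a(t))\le2\cdot3^t\le n/8$.

*(iv).* With $\mu$ as in (iii), let $\Phi=\frac n2(\mu-\frac14)_+^2$ and $U_i(a)=\Phi(a)-\Phi(0,a_{-i})$. This game has the stated properties, and all payoffs vanish when $\mu\le1/8$.

Activating exactly the players with $\vartheta_j=1$ gives $W\ge n\mu(\mu-\frac14-\frac1n)_+$. By Jensen's inequality, $\mathbb E\max W\ge n/16$.

The profiles that the planner would choose on seeing only zeros are independent of the signs. Each has $\mu>1/8$ with probability at most $e^{-n/128}$. Hence $\mathbb EW(a(t))\le n(t+1)e^{-n/128}\le n/32$. ■

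In the games of (i) and (ii), every player influences every player in the other half. The obstacle is not one-way influence, as it is in Section V of [1]. It is that the players' externalities are hidden in the payoffs of others, where they can be read only slowly.

## VII. Illustrative Examples

### A. A Many-Player Prisoner's Dilemma

Take any graph on the players, and let $k=1$. An idle player receives $0$. An active player receives the number of her idle neighbors divided by $n-1$. This is a pairwise $2$-diffuse potential game with a safe action.

Activity is weakly dominant. The all-active profile maximizes the potential and has welfare zero. In general, $(n-1)W(a)$ is the number of edges between active and idle players. Theorem 1 therefore says that the players find a cut whose expected size is within $\delta n^2$ of the maximum, in time independent of $n$. None of them knows who her neighbors are.

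Suppose instead that each player independently meets one random opponent in each period. She receives $1$ if she is active and the opponent is an idle neighbor, and $0$ otherwise. Payoffs are now noisy, and Theorem 2 gives the same guarantee in $O(\log^3n)$ periods.

Taking $\delta=1/(3n^2)$ would produce a maximum cut with probability at least $2/3$. So no rule that can be simulated in polynomial time has convergence time polynomial in $1/\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### B. Routing

Each user either stays silent and receives $0$, or sends traffic along one of her own $k$ candidate routes. On route $b$ she receives

$$v_i(b)-\sum_{e\in b}\ell_e(n_e/n),$$

where $n_e$ is the number of users of link $e$. This is a potential game [24], and silence is safe.

For $|T|=r\ge1$, the term $c_{i,T}$ is minus a sum of $r$-th differences of the $\ell_e$, with step $1/n$, over the links common to all $r+1$ routes. The game is therefore $L$-diffuse if payoffs on the empty network lie in $[-1,1]$ and every route satisfies

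$$\sum_{e\in b}\ \sup_{[0,1]}|\ell_e^{(r)}|\le L^r\qquad\text{for all }r\ge1.$$

This covers polynomial latencies of bounded degree whose coefficients have bounded absolute sum along each route. The latencies need not be increasing or convex, the network may grow with $n$, and no two users need have the same routes or values. With exactly observed payoffs, the users come within $\delta$ per user of the system optimum, in expectation, after a number of periods that depends only on $k$, $L$ and $\delta$. They need no tolls and no model of the network.
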